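# Default waves along the value chain under an announced carbon price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the timing of defaults in the multi-sector mean-field game of Grbac, Pavarana, Schmidt and Tankov. The carbon price path is deterministic and known to firms. Labor costs follow smooth, time-homogeneous diffusions with bounded densities, and the economy is either open, or closed and viable. A default wave is an interior date at which a positive mass of firms exits.

We prove that, in every equilibrium, waves occur only at jumps of the carbon price. This follows from a bound on short-term defaults whose constants depend on the input-output network only through bounds on firms' margins. Under additional Lipschitz-type conditions on technologies, demand and the carbon price, each surviving sector has a locally Lipschitz default barrier and a continuous, positive default rate outside a finite set of dates.

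Under the same conditions, a sector that survives a jump of the carbon price suffers a wave if and only if its marginal firm is profitable just before the jump. If that firm makes a loss on both sides of the jump, the fraction defaulting within time $h$ on either side is $h^{(1+\nu)/2+o(1)}$. The ratio of the two losses determines $\nu$ through a zero of a parabolic cylinder function.

## 1. Introduction

A climate stress test asks how many firms a carbon price path will drive out of business. For a lender, it also matters when they fail. Losses spread over years can be provisioned, while the same losses on a single date may be systemic. Production networks give a reason to fear the second outcome: the exit of a supplier raises its customers' costs, and the exit of a customer lowers its suppliers' revenue.

Grbac, Pavarana, Schmidt and Tankov (2025), henceforth GPST, built a mean-field game (MFG) that contains these feedbacks and lets each firm choose its default date. They address the existence of equilibria and the uniqueness of prices. In their simulations, exit is gradual after an initial clearing, and they read this as support for policies announced in advance. Their theorems leave this observation unexplained: prices are only $L^q$ functions of time, and the law of the default time may have atoms.

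In this paper, we prove that exit is gradual under a continuous carbon price, and we determine when a jump breaks this property. The carbon price is deterministic throughout, and labor costs are smooth, time-homogeneous diffusions. There are three main results.

1. *The value chain cannot create a wave* (Theorem 3.2). With fixed demand curves, the mean square across sectors of the fraction defaulting in a short window is bounded by the rise in the carbon price times the fall in emissions, plus a vanishing error. The constants depend on the network only through bounds on margins.

2. *Default rates exist* (Theorem 4.7). Under the Lipschitz-type Assumption 4.1, prices and default barriers are locally Lipschitz, and surviving sectors have continuous, positive default rates. The only possible exceptions are the finitely many singular dates of the policy and the dates at which a whole sector disappears.

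3. *Jumps have a critical size* (Theorem 5.1). Under the same assumption, a surviving sector suffers a wave exactly when its marginal firm is profitable just before the jump. If that firm makes a loss on both sides, defaults follow a power law with an explicit exponent, the same before and after the jump.

The first result combines two opposite comparisons. Market clearing implies that, for a given policy, the exit of a group of firms raises the profits that this group would have earned, on average. Optimal timing implies that these firms do better before their exit than they would have done after it. Only an external shock can reconcile the two.

The second result needs a further argument, because the Hölder bound from the first is too weak for the regularity theory of the obstacle problem. We show that regular dates are dense. We then compare the equilibrium with its own time shift between two regular dates, which rules out singular dates in between.

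### 1.1. Structure of the paper

Section 2 describes the game. Section 3 proves the bound on default waves, and Section 4 the regularity of equilibria. Section 5 treats jumps of the carbon price, and Section 6 concludes. Technical lemmas are proved in the appendices.

### 1.2. Related literature

Relaxed equilibria of optimal stopping MFGs were developed by Bertucci (2018), Bouveret et al. (2020) and Dumitrescu et al. (2021). Cosso et al. (2026) give a probabilistic characterization and stress that the population flow may be discontinuous in time.

Waves do arise from smooth data when default is triggered mechanically and each default moves the others toward the barrier (Nadtochiy and Shkolnikov, 2019; Hambly et al., 2019). Delarue et al. (2022) classify the singularities of that model, and our results are a counterpart for defaults that are chosen and interact through prices. Elliott et al. (2022) and Como et al. (2026) study the fragility of production networks under other frictions.

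De Angelis and Stabile (2019) obtain Lipschitz stopping boundaries by comparing the time and space derivatives of the value function. We borrow this comparison. Their method requires control of the time derivative of the payoff, which here depends on the unknown default rate. Boundary regularity in MFGs of sequential learning is studied by Campbell and Zhang (2024) and Souganidis et al. (2026). For the underlying obstacle problem, see Caffarelli (1998), whose nondegeneracy argument we use, and Blanchet et al. (2006).

Our monotonicity inequality is of the type introduced by Lasry and Lions (2007). Time shifts were used for first-order MFGs by Prosinski and Santambrogio (2017) and Graber and Mészáros (2018). The local profile in Section 5 is a classical Neumann solution of the Stefan problem, similar to those for American options near maturity (Lamberton and Villeneuve, 2003). The link between square-root boundaries and parabolic cylinder functions goes back to Breiman (1967) and Uchiyama (1980).

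## 2. The mean-field game of defaults

### 2.1. Firms and markets

There are $N$ sectors, with masses $M_i>0$ summing to one. A firm in sector $i$ with labor cost state $x>0$ chooses intermediate inputs $\mathbf q\in\mathbb R^N_{\ge0}$, emissions $E$ and labor $L$. At goods prices $\mathbf P$ and carbon price $P_E$, it earns
$$P_iF_i(\mathbf q,E,L)-\mathbf P\cdot\mathbf q-P_EE-W_i(L)-xL .$$
Its state solves $dX^i_t=\alpha_i(X^i_t)\,dt+\sigma_i(X^i_t)\,dB^i_t$, with generator $\mathcal A_i$. The firm pays a coupon $\kappa_i$ until it exits, pays $K_ie^{-\gamma_it}$ if it exits at time $t\le T$, and discounts at rate $r\ge0$.

**Assumption 2.1** (Firms).

(a) $F_i$ is nonnegative, nondecreasing, upper semi-continuous, concave and homogeneous of degree one, with $F_i\le c_iL$. The function $W_i$ is continuous, increasing, strictly convex and superlinear on $[0,\infty)$, with $W_i(0)=0$.

(b) The coefficients $\alpha_i$ and $\sigma_i>0$ are smooth on $(0,\infty)$ and have linear growth, and zero is inaccessible. Moreover $\mathbb E[(X^i_0)^8]<\infty$, and for each $\varepsilon>0$ the law of $X_t^i$ has a density bounded uniformly in $t\in[\varepsilon,T]$.

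(c) The net cost of staying, $k_i(t):=\kappa_i-(r+\gamma_i)K_ie^{-\gamma_it}$, is positive on $[0,T]$.

Part (b) covers Cox–Ingersoll–Ross (CIR) processes under Feller's condition. By homogeneity, the maximal profit equals $W_i^*(\widetilde\Pi_i(\mathbf P,P_E)-x)$, where $W_i^*$ is the convex conjugate of $W_i$ and
$$\widetilde\Pi_i(\mathbf P,P_E):=\max_{\mathbf q,E}\{P_iF_i(\mathbf q,E,1)-\mathbf P\cdot\mathbf q-P_EE\}\in[0,c_iP_i]$$
(GPST, Proposition 2.7). The function $W_i^*$ is convex and $C^1$, vanishes on $(-\infty,0]$, and is strictly increasing where it is positive. Optimal labor is $\Lambda_i(\widetilde\Pi_i-x)$, where $\Lambda_i:=(W_i^*)'$.

**Assumption 2.2** (Markets). The carbon price $P_E$ is deterministic, càdlàg, bounded and bounded away from zero. The net demands $D_i(t,P)$ are continuous, decrease in $P$, and tend to $+\infty$ as $P\to0$, uniformly in $t$. One of the following holds.

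- *Open economy:* there is $R$ with $D_i(t,R)<0$ for all $i$ and $t$.
- *Closed and viable economy:* all $D_i$ are positive, and there are positive prices $\overline{\mathbf P}$ and inputs with $\overline P_iF_i(\overline{\mathbf q}_i,\overline E_i,1)>\overline{\mathbf P}\cdot\overline{\mathbf q}_i$ for all $i$.

Both assumptions are in force throughout.

### 2.2. Equilibrium and default barriers

Given a price path $\mathbf P(t)$, define the *margin*, the operating profit and the running payoff by
$$z_i(t):=\widetilde\Pi_i(\mathbf P(t),P_E(t)),\qquad \pi_i(t,x):=W_i^*(z_i(t)-x),\qquad f_i(t,x):=e^{-rt}\big(\pi_i(t,x)-k_i(t)\big).$$
Up to a constant, exit at time $\tau$ yields $\mathbb E\int_0^\tau f_i(t,X_t^i)\,dt$.

**Definition 2.3** (Equilibrium). An equilibrium consists of:

- a measurable positive price path with $\int_0^TW_i^*(z_i(t))\,dt<\infty$ for all $i$;
- measurable profit-maximizing plans, with net output vectors $\mathbf y_i(t,x)\in\mathbb R^N$ and emissions $E_i(t,x)$;
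- optimal, possibly randomized, stopping times $\tau_i\le T$.

With $m_t^i(dx):=M_i\,\mathbb P(X_t^i\in dx,\ \tau_i>t)$, markets must clear:
$$\sum_i\langle\mathbf y_i(t,\cdot),m_t^i\rangle=\mathbf D(t,\mathbf P(t))\quad\text{for a.e. }t.\tag{2.1}$$

This is the probabilistic form of the linear programming equilibrium of GPST; see Dumitrescu et al. (2021) for the correspondence. Our results concern every such equilibrium, and we do not revisit the existence theory.

We write $\mu^i$ for $M_i$ times the law of $(\tau_i,X^i_{\tau_i})$. Total defaults in a set of dates $I$, and total emissions, are
$$n(I):=\sum_iM_i\,\mathbb P(\tau_i\in I),\qquad \mathcal E(t):=\sum_i\langle E_i(t,\cdot),m^i_t\rangle .$$
A *wave* is a date $t\in(0,T)$ with $n(\{t\})>0$. The *extinction date* of sector $i$ is $T_i:=\inf\{t:\mathbb P(\tau_i>t)=0\}$. We drop the index $i$ when the sector is fixed, and $c,C$ denote positive constants that may change from line to line.

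**Lemma 2.4.** *For each $T'<T$, prices stay in a compact subset of $(0,\infty)^N$ and emissions are bounded, a.e. on $[0,T']$. In an open economy these bounds hold on $[0,T]$ and depend on $P_E$ only through its lower bound.*

Let $v(t,x):=\sup_{t\le\tau\le T}\mathbb E\int_t^\tau f(s,X_s^{t,x})\,ds$ be the value function.

**Lemma 2.5.** *The function $v$ is bounded, continuous and nonincreasing in $x$. Hence $\{v>0\}=\{x<b(t)\}$ for a lower semi-continuous barrier $b:[0,T)\to[0,\infty]$. Every optimal $\tau$ satisfies, almost surely,*
$$X_\tau\ge b(\tau)\ \text{ on }\{\tau<T\},\qquad X_t\le b(t)\ \text{ on }\{\tau>t\}\ \text{ for each }t.\tag{2.2}$$

Both lemmas are proved in Appendix A. We also use two standard facts (Peskir and Shiryaev, 2006, Chapter I). The process $v(s,X_s)+\int_t^sf(u,X_u)\,du$ is a supermartingale, and it is a martingale until the first entry into $\{v=0\}$.

## 3. Absence of endogenous default waves

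We measure the external shock between two dates by
$$S(s,t):=\big(P_E(t)-P_E(s)\big)\big(\mathcal E(s)-\mathcal E(t)\big)+\big(\mathbf P(s)-\mathbf P(t)\big)\cdot\big(\mathbf D(s,\mathbf P(t))-\mathbf D(t,\mathbf P(t))\big).$$
The second term vanishes when demand curves do not move.

**Lemma 3.1** (Monotonicity). *For a.e. $s,t$, with $\delta$ denoting the increment from $s$ to $t$,*
$$\sum_i\langle\delta\pi_i,\delta m^i\rangle\le\delta\mathbf P\cdot\big(\mathbf D(t,\mathbf P(t))-\mathbf D(s,\mathbf P(s))\big)-\delta P_E\,\delta\mathcal E\le S(s,t).\tag{3.1}$$
*The first inequality also compares two equilibria, with different carbon prices, at the same date.*

*Proof.* The plan used at date $s$ is feasible at date $t$, so $\delta\pi_i\ge\delta\mathbf P\cdot\mathbf y_i(s,\cdot)-\delta P_E\,E_i(s,\cdot)$. Integrate against $m^i_s$, sum over $i$, and use (2.1). Adding the same inequality with $s$ and $t$ exchanged gives the first claim. The second holds because demand is decreasing. ∎

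**Theorem 3.2** (Bound on default waves). *Let $0<t_1<t_2<T$ with $h:=t_2-t_1\le1$, and let $I$ be the closed middle third of $[t_1,t_2]$. Let $\bar z>0$ bound all margins on $[t_1,t_2]$, let $\rho$ bound the densities of all $X^i_{t_1}$, and set $A:=(4\rho\bar z+2)/\min_{i,t}k_i(t)$. Then*
$$n(I)^2\le\sum_iM_i\,\mathbb P(\tau_i\in I)^2\le\frac{6A}{h^2}\iint_{t_1<s<t<t_2}S(s,t)\,ds\,dt+Ch^{1/3}.\tag{3.2}$$
*The constant $C$ depends only on $r,T,\bar z,\rho$ and on bounds, uniform in $i$, for $\Lambda_i(\bar z)$, $k_i$, $1/k_i$, $|k_i'|$, $\int_0^TW_i^*(z_i)\,dt$, $\mathbb E[(X_0^i)^8]$ and the growth constants of $\alpha_i,\sigma_i$.*

*In particular, there is no wave at any date where $P_E$ is continuous.*

*Proof.* Fix a sector. Let $\xi:=X_{t_1}$ and $Z:=\sup_{[t_1,t_2]}|X_s-\xi|$, so that $\mathbb E Z^8\le Ch^4$. Freeze the state at $\xi$ and set
$$G(t):=\int_{t_1}^t\big(\pi(s,\xi)-k(t_1)\big)ds,\qquad G^*:=\max_{[t_1,t_2]}G\ge0 .$$
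Since $\pi$ is Lipschitz in $x$ with constant $\Lambda(\bar z)$,
$$\Big|e^{rt_1}\int_{t_1}^tf(s,X_s)\,ds-G(t)\Big|\le Ch(Z+h),\qquad t\in[t_1,t_2].\tag{3.3}$$

*Step 1: Firms that exit nearly maximize $G$.* Let $\Gamma:=\{t_1<\tau<t_2\}$. We claim that
$$\mathbb E\big[(G^*-G(\tau))\mathbb 1_\Gamma\big]\le Ch^{4/3}.\tag{3.4}$$
Let $b_*:=\inf_{(t_1,t_2)}b$. If $b_*=\infty$, then $\Gamma$ is null by (2.2). Otherwise put $R:=h^{1/3}$, so that $\mathbb P(Z>R)\le Ch^{4/3}$, and let
$$\Gamma':=\{\tau>t_1,\ \xi>b_*+2R\}.$$
On $\Gamma\setminus\Gamma'$ we have $b_*-Z\le\xi\le b_*+2R$ by (2.2). This event has probability at most $3\rho R+\mathbb P(Z>R)$. Since $G^*-G(\tau)\le Ch$, it contributes at most $Ch^{4/3}$ to (3.4).

Next, choose $t_*\in(t_1,t_2)$ with $b(t_*)<b_*+R$. On $\Gamma'\cap\{Z\le R\}$ we have $X_{t_*}>b(t_*)$, hence $\tau\le t_*$. Therefore $\mathbb P(\Gamma'\setminus\Gamma)\le Ch^{4/3}$.

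Both $\Gamma'$ and $G$ are known at time $t_1$. So on $\Gamma'$ the firm may instead stop at the first maximizer of $G$. The optimality of $\tau$ and (3.3) give
$$\mathbb E[G^*\mathbb 1_{\Gamma'}]\le\mathbb E[G(\tau)\mathbb 1_{\Gamma'\cap\Gamma}]+C\,\mathbb P(\Gamma'\setminus\Gamma)+Ch^{3/2}.$$
As $G^*\ge0$, this proves (3.4).

*Step 2: Averaging over pairs of dates.* Replacing $X_s$ and $X_t$ by $\xi$, we get for $s<t$
$$M^{-1}\langle\delta\pi,\delta m\rangle\ge\mathbb E\big[(\pi(s,\xi)-\pi(t,\xi))\mathbb 1_{\{s<\tau\le t\}}\big]-C\sqrt h .$$
Integrate over $t_1<s<t<t_2$. The expectation becomes $\mathbb E[Q\mathbb 1_\Gamma]$, where
$$Q=hG(\tau)-(\tau-t_1)G(t_2)=(t_2-\tau)G^*+(\tau-t_1)\big(G^*-G(t_2)\big)-h\big(G^*-G(\tau)\big).$$
The first two terms on the right are nonnegative. If $\tau\in I$, their sum is at least $\frac h3(2G^*-G(t_2))\ge\frac h3|G(t_2)|$. By (3.4),
$$M^{-1}\iint\langle\delta\pi,\delta m\rangle\,ds\,dt\ge\tfrac h3\,\mathbb E\big[|G(t_2)|\mathbb 1_{\{\tau\in I\}}\big]-Ch^{7/3}.\tag{3.5}$$

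*Step 3: Few firms break even.* Write $G(t_2)=h\,g(\xi)$ and $k=k(t_1)$. The function $g$ is convex and nonincreasing on $(0,\infty)$, and $g(\bar z)=-k$. Its slope is therefore at most $-k/(2\bar z)$ on $\{g\ge-k/2\}$.

For $\eta\le k/2$, the set $\{|g|\le\eta\}$ thus has length at most $4\eta\bar z/k$. Hence $\mathbb P(|g(\xi)|\le\eta)\le A\eta$, and this bound is trivial for $\eta>k/2$. It follows that
$$\mathbb E\big[|g(\xi)|\mathbb 1_{\{\tau\in I\}}\big]\ge\int_0^\infty\big(\mathbb P(\tau\in I)-A\eta\big)_+d\eta=\frac{\mathbb P(\tau\in I)^2}{2A}.$$
Insert this in (3.5), sum over sectors and apply Lemma 3.1. This proves the second inequality in (3.2). The first is Jensen's inequality.

Finally, center the window at a continuity date of $P_E$ and let $h\to0$. By Lemma 2.4, the right-hand side of (3.2) tends to zero. ∎

**Remark 3.3** (Size of a wave). Centering the window at a jump of $P_E$ gives
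$$n(\{t\})^2\le\tfrac32A\,\overline{\mathcal E}\,|P_E(t)-P_E(t-)|,$$
where $\overline{\mathcal E}$ bounds emissions near $t$. The wave is controlled by the direct increase in the carbon bill. The number of sectors and the Leontief inverse do not appear.

## 4. Regularity of the default rate

From now on we add the following conditions.

**Assumption 4.1** (Regular data).

(a) $P_E$ has bounded variation and is locally Lipschitz outside a finite set $\Sigma_0$.

(b) Each $D_i$ is $C^1$, with $\partial_PD_i<0$.

(c) The optimal plan is unique. Its net output and emissions are locally Lipschitz in $(\mathbf P,P_E)$, uniformly in $x$. Each $\Lambda_i$ is locally Lipschitz, and $\Lambda_i'$ has locally bounded variation.

Part (c) holds for the constant-returns CES technologies of GPST (Proposition 2.8) with $W_i(L)=L^{\eta_i}/\eta_i$ and $1<\eta_i\le2$. Indeed, the plan is read off from $\Lambda_i(\widetilde\Pi_i-x)\nabla\widetilde\Pi_i$, and their formula shows that $\widetilde\Pi_i\nabla^2\widetilde\Pi_i$ is locally bounded.

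The lemmas of this section are proved in Appendix B. All constants are local in $(0,T)$.

**Lemma 4.2** (Prices have bounded variation). *Let $\varphi$ be a function on $(0,\infty)$ that vanishes for large $x$ and whose derivative has bounded variation. Then*
$$\Big|\langle\varphi,m_t-m_s\rangle+\int_{(s,t]\times(0,\infty)}\varphi\,d\mu\Big|\le C_\varphi(t-s),\tag{4.1}$$
*where $C_\varphi$ is controlled by the support of $\varphi$ and the BV norm of $\varphi'$. After modification on a null set, $\mathbf P$, $\mathbf z$ and $\mathcal E$ are càdlàg, and*
$$|\delta\mathbf P|+|\delta\mathbf z|+|\delta\mathcal E|\le C\big(|\delta P_E|+(t-s)+n((s,t])\big).\tag{4.2}$$

By Theorem 3.2, margins are therefore continuous outside $\Sigma_0$.

### 4.1. The barrier of the generic firm

The results of this subsection and the next use only that $\tau$ is optimal for a càdlàg margin $z$ of locally bounded variation, with $\int_0^TW^*(z)\,dt<\infty$.

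**Lemma 4.3** (Value function).

(i) *We have $v\in W^{2,1}_{p,\mathrm{loc}}$ for all $p<\infty$, and $v$ is locally Lipschitz. Almost everywhere, $(\partial_t+\mathcal A)v=-f\mathbb 1_{\{v>0\}}$, and $f\le0$ on $\{v=0\}$.*

(ii) *Suppose that $f\le-c_0<0$ a.e. on $[t,t']\times[xe^{-\eta},xe^\eta]$, where $\eta\le1$, and that $v(t,x)>0$. Then some point $(s,\xi)$ of this rectangle, with $s=t'$ or $|\log(\xi/x)|=\eta$, satisfies*
$$v(s,\xi)>c\,c_0\big(s-t+\log^2(\xi/x)\big).$$
*The constant $c$ is uniform for $x$ bounded away from zero.*

(iii) *The barrier $b$ is locally bounded on $(0,T)$. It is locally bounded away from zero before the extinction date.*

(iv) *The function $w:=-\sigma v_x$ is continuous, and positive on $\{v>0\}$. If $\theta$ is the exit time from a compact rectangle and $\tau_*$ is the entry time into $\{v=0\}$, then $\mathbb E_{t,x}[w(\theta,X_\theta);\theta<\tau_*]\le Cw(t,x)$.*

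When $b(t)>0$, we define the *loss of the marginal firm* just before and just after date $t$:
$$\ell^\pm(t):=k(t)-W^*\big(z(t\pm)-b(t)\big),\qquad\ell:=\ell^+ .$$

**Lemma 4.4** (Option value). *If $b(t)>0$ and $z(t+h)-z(t)=o(\sqrt h)$ as $h\downarrow0$, then $\ell(t)>0$.*

**Proposition 4.5** (Regularity of the barrier). *Let $0<t_0<t_1<t_2<T$. Suppose that $z$ is continuous on $[t_0,t_2]$, and that $f(t,x_1)<0<v(t,x_3)$ on this interval for some $x_1<x_3$. Let $\omega$ be a concave modulus of continuity on $[t_0,t_2]$ for $V(t):=t+\operatorname{Var}(z;[t_0,t])$. Then, for $s,t\in[t_0,t_1]$:*

(i) $v(t,b(t)-d)=\big(e^{-rt}\ell(t)/\sigma^2(b(t))+o(1)\big)d^2$ *as* $d\downarrow0$;

(ii) $|b(s)-b(t)|^2\le C|s-t|\,\omega(|s-t|^{1/4})$;

(iii) *$b$ is Lipschitz on $[t_0,t_1]$ if $z$ is Lipschitz on $[t_0,t_2]$.*

Such $x_1,x_3$ exist on a right neighborhood of any date with $b>0$ and $\ell>0$. They exist on a full neighborhood if $z$ is continuous at that date.

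*Proof.* Let $x_2:=(x_1+x_3)/2$ and $x_4>\sup_{[t_0,t_2]}b$. Start the diffusion at $(t,x)\in[t_0,t_1]\times[x_2,x_4]$ with $v(t,x)>0$. Let $\theta$ be the minimum of $t_2$ and the hitting time of $x_1$, and put $\vartheta:=\theta\wedge\tau_*$.

*Step 1: Expected lifetime.* Itô's formula for $(s-t)+(X_s-x)^2$ gives
$$\mathbb P(\theta<\tau_*)\le C\,\mathbb E[\vartheta-t].$$
Since $f\le-c$ up to time $\vartheta$ and $v(t,x)\ge0$, we also have $c\,\mathbb E[\vartheta-t]\le\mathbb E[v(\theta,X_\theta);\theta<\tau_*]$.

By Lemma 4.3(iv) and compactness, for each $\eta>0$ we have $v\le\eta+C_\eta w$ on $[t_0,t_2]\times[x_1,x_4]$. Hence $c\,\mathbb E[\vartheta-t]\le C\eta\,\mathbb E[\vartheta-t]+C'_\eta w(t,x)$. Taking $\eta$ small yields
$$\mathbb E[\vartheta-t]\le Cw(t,x).\tag{4.3}$$

*Step 2: Time derivative.* Use the same stopping rule from $(t+h,x)$, with $h$ small and of either sign. Since $v\ge0$ is locally Lipschitz and the diffusion is time-homogeneous,
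$$v(t+h,x)-v(t,x)\ge-C\,\mathbb E\int_t^\vartheta|V(s+h)-V(s)|\,ds-C|h|\,\mathbb P(\theta<\tau_*).$$
The integral is at most $|h|\big(V(\vartheta+|h|)-V(t-|h|)\big)$. Let $h\to0$ from both sides, and use Jensen's inequality, (4.3) and $\omega(s)\ge cs$ on bounded sets. We obtain
$$|v_t|\le C\omega(w)\quad\text{a.e. on }[t_0,t_1]\times[x_2,x_4].\tag{4.4}$$

*Step 3: Conclusion.* By Sobolev embedding, $w(t,b(t)-d)\le C\sqrt d$. The equation for $v$ and (4.4) give
$$\tfrac12\sigma^2v_{xx}=-f+O\big(\omega(\sqrt d)\big)\quad\text{at a.e. point }x=b(t)-d\ge x_2,\ d>0 .$$
Integrating twice proves (i), uniformly for a.e. $t$. It also gives, for some $d_0>0$,
$$v(t,x)\ge c\min\{(b(t)-x)_+,d_0\}^2 .$$
This bound extends to all $t$, because $v$ is continuous and $b$ is lower semi-continuous.

As $b$ is bounded and $v(t,b(t))=0$, we get
$$c\,(b(s)-b(t))_+^2\le v(s,b(t))\le C|s-t|.$$
So $b$ is $\frac12$-Hölder, and (i) holds for all $t$. Between the dates $s$ and $t$, the level $b(t)$ is now within $C|s-t|^{1/2}$ of the barrier. Hence (4.4) improves the upper bound on $v(s,b(t))$ to $C|s-t|\,\omega(|s-t|^{1/4})$, which is (ii).

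If $z$ is Lipschitz, (4.4) reads $|v_t|\le-Cv_x$. Then $v$ is nonincreasing along the directions $(\pm1,C)$, which gives (iii). ∎

### 4.2. The density near the barrier

Itô's formula gives, for compactly supported test functions,
$$\int\varphi\,d\mu=\int\langle(\partial_t+\mathcal A)\varphi,m_t\rangle\,dt,\qquad\text{that is,}\qquad\partial_tm-\mathcal A^*m=-\mu .\tag{4.5}$$
Since $m$ has a bounded density, (4.5) extends to compactly supported $\varphi\in W^{2,1}_p$ with $p$ large. On $\{v>0\}$ the density $m(t,x)$ is smooth. Before the extinction date it is also positive there, by the strong maximum principle. We need three further tools.

*Reduction to the heat equation.* Near a point $(t_0,b_0)$, set $u:=t_0-t$ and $y:=\int_x^{b_0}d\xi/\sigma(\xi)$. In the variable $y$ the diffusion has unit volatility and a smooth drift $\beta$. The function $\widetilde m:=\sigma m\,e^{-\int_0^y\beta}$ satisfies
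$$\partial_t\widetilde m-\tfrac12\widetilde m_{yy}+\tfrac12(\beta^2+\beta')\widetilde m\le0,$$
with equality on $\{v>0\}$. Up to factors $e^{\pm Ct}$, it can therefore be compared with solutions of the heat equation.

*Self-similar solutions.* For $\nu>0$, let $H_\nu(\xi):=e^{\xi^2/4}\mathsf D_\nu(\xi)$, where $\mathsf D_\nu$ is the parabolic cylinder function. We use the following classical facts; see, for instance, Uchiyama (1980).

- $H_\nu''-\xi H_\nu'+\nu H_\nu=0$, and $H_\nu(\xi)\sim\xi^\nu$ as $\xi\to+\infty$.
- $H_\nu(0)=2^{\nu/2}\sqrt\pi/\Gamma(\frac{1-\nu}2)$, which is negative for $1<\nu<3$.
- The largest zero $\xi_\nu$ of $H_\nu$ is a continuous increasing bijection from $(0,\infty)$ onto $\mathbb R$, with $\xi_1=0$.

The function $\psi_\nu:=u^{\nu/2}H_\nu(y/\sqrt u)$ solves $\partial_t\psi_\nu=\frac12\partial_{yy}\psi_\nu$. It equals $y^\nu$ at $u=0$, $y>0$.

*From density to defaults.* Suppose that $|b(s)-b_0|\le K\sqrt h$ on $[t,t+h]$. For small $h$ and any $p\ge2$,
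$$c\,m_t\big([b_0-(K+2)\sqrt h,\ b_0-(K+1)\sqrt h]\big)\le M\,\mathbb P(t<\tau<t+h)\le C\int\Big(1+\frac{|x-b_0|}{\sqrt h}\Big)^{-p}m_t(dx).\tag{4.6}$$
For the lower bound, a firm in the stated interval lies above the barrier at time $t+h/2$ with probability at least $c$. For the upper bound, a firm at $x<b_0-2K\sqrt h$ must move by $|x-b_0|/2$ in order to default, and Markov's inequality applies.

**Lemma 4.6** (Default rate). *Let $U$ be an open interval before the extinction date.*

(i) *If $b$ is locally Hölder on $U$ with exponent greater than $1/2$, then $m$ vanishes continuously on the barrier, and the law of $\tau$ has a locally bounded density on $U$.*

(ii) *If $b$ is locally Lipschitz on $U$, then $m\in W^{1,1}_{\mathrm{loc}}(U\times(0,\infty))$. The density of $\tau$ is then continuous and positive on $U$, and equals*
$$\lambda(t)=-\frac{\sigma^2(b(t))}{2M}\,\partial_xm(t,b(t)-).$$

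### 4.3. Regularity in equilibrium

**Theorem 4.7** (Existence of default rates). *Suppose that Assumption 4.1 holds, and let $\Sigma:=\Sigma_0\cup\{T_1,\dots,T_N\}$. In every equilibrium, $\mathbf P$ is locally Lipschitz on $(0,T)\setminus\Sigma$. For each sector $i$, the following hold on $(0,T_i)\setminus\Sigma$:*

- *the barrier $b_i$ is positive, finite and locally Lipschitz;*
- *the marginal firm makes a strict loss, $\ell_i>0$;*
- *the law of $\tau_i$ has a continuous, strictly positive density.*

In a closed economy all $T_i$ equal $T$, so the only exceptional dates are those of the policy.

*Proof.* Fix a component $U$ of $(0,T)\setminus\Sigma$. Sectors that are extinct on $U$ have $m=0$ there, and we ignore them. Let $\mathcal G\subset U$ be the set of dates at which $\ell_i>0$ for all remaining sectors.

*Step 1: Regularity on $\mathcal G$.* The set $\mathcal G$ is open, because margins are continuous on $U$ and barriers are lower semi-continuous. Margins have locally bounded variation, so they are differentiable almost everywhere. By Lemma 4.4, $\mathcal G$ has full measure in $U$.

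Locally in $U$ we have $S(s,t)\le C|t-s|$, so Theorem 3.2 gives $n(I)\le C|I|^{1/6}$. By (4.2), we may take $\omega(s)=Cs^{1/6}$ in Proposition 4.5. The barriers are then locally Hölder on $\mathcal G$ with exponent $\frac12+\frac1{48}$.

By Lemma 4.6(i), $n$ has a locally bounded density on $\mathcal G$. By (4.2), prices and margins are locally Lipschitz there. Proposition 4.5(iii) and Lemma 4.6(ii) now give all the claims on $\mathcal G$. It remains to prove that $\mathcal G=U$.

*Step 2: Comparison with a time shift.* Fix $t_*\in U$. Since $\mathcal G$ is open and dense, there is a nonnegative $\zeta\in C_c^\infty(U)$, equal to one near $t_*$, such that $\zeta'$ is supported in $\mathcal G$.

Fix a sector. For dates near $\operatorname{supp}\zeta$, the barrier stays in a compact interval $\mathcal K\subset(0,\infty)$, and by (2.2) all defaults occur in $\mathcal K$. Choose $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$ and $\chi=1$ near $\mathcal K$.

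Let a superscript $h$ denote the shift $t\mapsto t+h$, and write $\delta v=v^h-v$, and so on. Apply (4.5) to $m^h$ and to $m$ with $\varphi=\zeta\chi\,\delta v$, and subtract. Since $v=0$ $\mu$-a.e. and $v^h=0$ $\mu^h$-a.e.,
$$\int\langle(\partial_t+\mathcal A)\varphi,\delta m\rangle\,dt=-\int\zeta\chi\,(v\,d\mu^h+v^h\,d\mu)\le0 .$$
By Lemma 4.3(i),
$$(\partial_t+\mathcal A)\varphi=\zeta'\chi\,\delta v+\zeta\big(\delta v\,\mathcal A\chi+\sigma^2\chi'\,\delta v_x\big)+\zeta\chi\big(f^h\mathbb 1_{\{v^h=0\}}-f\mathbb 1_{\{v=0\}}\big)-\zeta\chi\,\delta f .$$
We integrate the first three terms against $\delta m\,dt$, using that $|\delta v|\le Ch$.

- The first term gives $O(h^2)$. Indeed, it is supported over $\mathcal G$, where $m\in W^{1,1}_{\mathrm{loc}}$.
- The second term gives $O(h^2)$ after an integration by parts in $x$. Indeed, on the support of $\chi'$ the density $m$ is smooth below $\mathcal K$ and zero above it.
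- The third term gives a nonnegative quantity, because $m=0$ and $f\le0$ a.e. on $\{v=0\}$, and likewise for the shifted functions.

Therefore
$$-\int\zeta\,\langle\chi\,\delta f,\delta m\rangle\,dt\le Ch^2.\tag{4.7}$$

*Step 3: Removing the cutoff.* The difference $\delta f-e^{-rt}\delta\pi$ is a combination of $\pi^h$ and $1$ with coefficients of order $h$. By (4.1),
$$|\langle\chi(\delta f-e^{-rt}\delta\pi),\delta m\rangle|\le Ch\big(h+n((t,t+h])\big).$$
Moreover, $\delta\pi=\int_{z(t)}^{z(t+h)}\Lambda(s-\cdot)\,ds$, and $1-\chi$ vanishes where defaults occur. So (4.1) also gives
$$|\langle(1-\chi)\delta\pi,\delta m\rangle|\le Ch|\delta z|.$$
Both errors have time integral $O(h^2)$, since $n$ is finite and $z$ has bounded variation. Summing (4.7) over sectors, we obtain
$$-\int\zeta e^{-rt}\sum_i\langle\delta\pi_i,\delta m^i\rangle\,dt\le Ch^2 .$$

*Step 4: There are no singular dates.* By (3.1) and Assumption 4.1(a) and (b),
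$$c|\delta\mathbf P|^2\le-\sum_i\langle\delta\pi_i,\delta m^i\rangle+Ch\big(|\delta\mathbf P|+|\delta\mathcal E|\big).$$
Since $\mathbf P$ and $\mathcal E$ have bounded variation, it follows that $\int\zeta|\delta\mathbf P|^2dt\le Ch^2$. Thus $\mathbf P$ belongs to $H^1$ near $t_*$. So do the margins, because the convex functions $\widetilde\Pi_i$ are locally Lipschitz.

By the Cauchy–Schwarz inequality, $z_i(t_*+h)-z_i(t_*)=o(\sqrt h)$. Lemma 4.4 gives $t_*\in\mathcal G$. ∎

## 5. Announced jumps of the carbon price

**Theorem 5.1** (Waves and power laws). *Suppose that Assumption 4.1 holds. Fix an equilibrium, a sector $i$ and a date $t_0\in(0,T_i)$. Write $b_0=b_i(t_0)$, $\sigma_0=\sigma_i(b_0)$ and $\ell^\pm=\ell_i^\pm(t_0)$.*

(i) *We have $\mathbb P(\tau_i=t_0)>0$ if and only if $\ell^-<0$.*

(ii) *Suppose that $\ell^->0$ and $\ell^+>0$. Define $a\in\mathbb R$ and $\nu>0$ by*
$$\int_0^\infty s\,e^{as-s^2/2}\,ds=\frac{\ell^+}{\ell^-},\qquad\xi_\nu=-a.\tag{5.1}$$
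*Then, as $h\downarrow0$,*
$$b_i(t_0-h)=b_0+(a+o(1))\sigma_0\sqrt h,\qquad b_i(t_0+h)=b_0+o(\sqrt h),$$
*and both $\mathbb P(t_0-h<\tau_i<t_0)$ and $\mathbb P(t_0<\tau_i<t_0+h)$ are of the form $h^{(1+\nu)/2+o(1)}$.*

The integral in (5.1) increases from $0$ to $\infty$ and equals one at $a=0$. Hence $\nu<1$ exactly when $\ell^+>\ell^-$.

*Proof.*

*Step 1: The wave criterion.* Suppose that $\ell^-<0$. Then $f>0$, and hence $v>0$, on $(t_0-\eta,t_0)\times(0,x')$ for some $\eta>0$ and $x'>b_0$. On this set, $m$ is a positive solution of the Fokker–Planck equation. By Harnack's inequality, it stays bounded below on a compact subinterval of $(b_0,x')$ as $t\uparrow t_0$. Thus $\mathbb P(\tau\ge t_0,X_{t_0}>b_0)>0$, and by (2.2) these firms exit at $t_0$.

Now suppose that $\ell^-\ge0$, and fix $x>b_0$. Then $f(t_0-,x)<0$, and $v(t_0,\cdot)=0$ near $x$. Apply Lemma 4.3(ii) with $t'=t_0$ and a small fixed $\eta$. If $v(t,x)>0$, then $v>c\eta^2$ somewhere on the lateral boundary of the rectangle. By continuity of $v$, this is impossible for $t$ close to $t_0$.

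Hence $\limsup_{t\uparrow t_0}b(t)\le b_0$. By (2.2), $X_{t_0}=b_0$ on $\{\tau=t_0\}$, so this event is null. This half of the argument uses only that $0<b_0<\infty$.

*Step 2: Rescaling.* Assume from now on that $\ell^\pm>0$. Proposition 4.5 applies to the right of $t_0$ and gives $b(t_0+h)=b_0+o(\sqrt h)$. Set
$$v^\varepsilon(u,y):=e^{rt_0}\varepsilon^{-2}\,v(t_0-\varepsilon^2u,\ b_0-\varepsilon\sigma_0y).$$
By Proposition 4.5(i), $v^\varepsilon(0,y)\to\ell^+y_+^2$ locally uniformly, and $v^\varepsilon(0,y)\le Cy^2$.

By dynamic programming, $v^\varepsilon$ is the value of a stopping problem with terminal payoff $v^\varepsilon(0,\cdot)$ and no payoff for earlier exit. The rescaled state converges in $L^4$ to its driving Brownian motion. The rescaled running payoff is bounded and converges to $-\ell^-$. The payoffs therefore converge in $L^1$, uniformly over stopping times, and $v^\varepsilon$ converges locally uniformly to
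$$v^0(u,y):=\sup_{\tau\le u}\mathbb E\big[-\ell^-\tau+\ell^+(y+B_u)_+^2\mathbb 1_{\{\tau=u\}}\big].$$

*Step 3: The limit problem.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The first equation in (5.1) says that $1+a\Phi(a)/\phi(a)=\ell^+/\ell^-$. For $\xi\ge-a$, define
$$J(\xi):=\ell^+-(\ell^+-\ell^-)\frac{\Phi(-\xi)}{\Phi(a)},\qquad Y(\xi):=2\int_{-a}^\xi(\xi-s)J(s)\,ds,$$
and put $Y=0$ for $\xi<-a$. The function $J$ is positive, with $J(-a)=\ell^-$, $J(\infty)=\ell^+$ and $J'(-a)=a\ell^-$.

Consider $\mathcal R:=J-\ell^--Y+\frac12\xi Y'$. We have $\mathcal R(-a)=\mathcal R'(-a)=0$ and $\mathcal R''=J''+\xi J'=0$, so $\mathcal R=0$. Hence $\hat v:=uY(y/\sqrt u)$ satisfies
$$\hat v_u-\tfrac12\hat v_{yy}=-\ell^-\mathbb 1_{\{\hat v>0\}},\qquad\hat v(0+,y)=\ell^+y_+^2 .$$
It is nonnegative and $C^1$ for $u>0$, and $\hat v_{yy}$ is bounded. Itô's formula shows that $\hat v=v^0$. In particular, $\{v^0>0\}=\{y>-a\sqrt u\}$.

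If $y>-a$, then $v^\varepsilon(1,y)>0$ for small $\varepsilon$. If $y<-a$, then $v^\varepsilon\to0$ uniformly near $(1,y)$, and Lemma 4.3(ii) forces $v^\varepsilon(1,y)=0$ for small $\varepsilon$. This proves the expansion of $b(t_0-h)$.

*Step 4: The exponent.* In the coordinates of Section 4.2, the barrier before $t_0$ is $y=(\xi_\nu+o(1))\sqrt u$. By Theorem 4.7 and Lemma 4.6, $m$ vanishes continuously on it for small $u>0$.

Fix $0<\nu_1<\nu<\nu_2$. Choose $y_0$ small, and then $u_0$ small compared with $y_0^2$. The barrier lies strictly between the curves $y=\xi_{\nu_1}\sqrt u$ and $y=\xi_{\nu_2}\sqrt u$ for $0<u\le u_0$.

On the parts of $\{u=u_0\}$ and $\{y=y_0\}$ that bound the continuation region, $\psi_{\nu_1}$ is bounded below and $m$ is bounded above. On the parts that bound $\{y>\xi_{\nu_2}\sqrt u\}$, the density $m$ is bounded below, since these form a compact subset of $\{v>0\}$. The maximum principle gives, for $0\le u\le u_0$ and $y\le y_0$,
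$$m\le C\psi_{\nu_1}\ \text{ on }\{v>0\},\qquad m\ge c\,\psi_{\nu_2}\ \text{ on }\{y>\xi_{\nu_2}\sqrt u\}.$$
Apply (4.6) with $t=t_0-h$ and with $t=t_0$, taking $K$ and $p$ large. Both probabilities lie between $c\,h^{(1+\nu_2)/2}$ and $C\,h^{(1+\nu_1)/2}$. Since $\nu_1$ and $\nu_2$ are arbitrary, the proof is complete. ∎

**Remark 5.2** (The phase transition). If the jump increases the marginal loss, then $\nu<1$. The average default rate over a window of length $h$ diverges like $h^{-(1-\nu)/2+o(1)}$, and it does so before the jump as well as after it. Expanding (5.1) at $a=0$ gives $(1-\nu)/2\sim(\ell^+/\ell^--1)/\pi$ for small jumps. As $\ell^+/\ell^-\to\infty$, this exponent increases to $1/2$. Once $\ell^-$ is negative, a wave appears.

**Example 5.3** (Both regimes occur). Take $N=1$, $F=\min(E,L)$, $W(L)=L^2/2$, $D(P)=R/P-1$ and no exit cost. Let $X$ be a CIR process satisfying Feller's condition, with an initial law of full support. Fix $z^-\ge z^+>\sqrt{2\kappa}$, and prescribe the margin $z=z^-$ before $t_0$ and $z=z^+$ from $t_0$ on. Let $\tau$ be optimal for this margin, and set
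$$P(t):=\frac{R}{1+\langle(z(t)-\cdot)_+,m_t\rangle},\qquad P_E:=P-z .$$
For large $R$ this is an equilibrium with $T_1=T$. Assumption 4.1 holds by (4.1), Lemma 4.4, Proposition 4.5 and Lemma 4.6. If $z^->z^+$, the carbon price jumps upward at $t_0$.

Both $b_0$ and $\ell^+>0$ depend only on $z^+$. As $z^-$ increases from $z^+$, the loss $\ell^-=\kappa-\frac12(z^--b_0)_+^2$ moves continuously from $\ell^+$ to $-\infty$. So every $\nu\in(0,1]$ occurs, and so do waves.

**Corollary 5.4** (Small announced jumps cause no wave). *Consider an equilibrium of an open economy under Assumption 4.1, and a compact interval $I\subset(0,\min_iT_i)\setminus\Sigma_0$. There is $\varepsilon>0$ with the following property. If another carbon price path satisfies Assumptions 2.2 and 4.1 and is uniformly within $\varepsilon$ of $P_E$, then none of its equilibria has a wave in $I$.*

*Proof.* Let $\varepsilon_j:=\sup|P_E^j-P_E|\to0$, and mark the corresponding equilibria by $j$. By Lemma 2.4, prices and emissions are bounded uniformly in $j$.

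Each stopping rule is optimal for its own payoff, so $\sum_i\int_0^T\langle f_i^j-f_i,m^{i,j}-m^i\rangle\,dt\ge0$. Lemma 3.1 then gives $\|\mathbf P^j-\mathbf P\|^2_{L^2}\le C\varepsilon_j$. Hence $z_i^j\to z_i$ in $L^2$, and $v_i^j\to v_i$ uniformly.

By Theorem 3.2 and (4.2), the oscillation of $z^j_i$ over intervals of length $h$ near $I$ is at most $C(h^{1/3}+\varepsilon_j)^{1/2}$. So $z_i^j\to z_i$ uniformly near $I$.

By Theorem 4.7, each $t\in I$ admits a level $x$ with $f_i(t,x)<0<v_i(t,x)$. By compactness, for large $j$ each $t\in I$ admits $x$ with $f_i^j(t-,x)<0<v_i^j(t,x)$. Thus $\ell_i^{j,-}>0$ on $I$, and Step 1 of the proof of Theorem 5.1 excludes waves. ∎

**Remark 5.5** (Surprises). Suppose that policy is revised without warning at a date $t\in(0,T_i)\setminus\Sigma$, and that the revision lowers the barrier of sector $i$ by a small amount $d>0$. The density has a nonzero slope at the barrier, so a mass of order $d^2$ exits at once. Any surprise that lowers a barrier thus causes a wave, in contrast with Corollary 5.4.

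## 6. Conclusions

When the carbon price is known in advance and firms choose their exit dates, input-output linkages do not generate default waves on their own. Under regular data, they do not generate unbounded default rates either, away from the singular dates of the policy and the extinction of whole sectors. At an announced jump, the outcome is governed by the loss of the marginal firm just before and just after it.

Several questions remain open. We do not describe the default rate at the initial clearing, at the horizon or at extinction dates. Theorem 5.1(ii) also leaves out the cases $\ell^-=0$ and $\ell^+=0$. Finally, our proofs use that the policy is deterministic, and they do not cover a carbon price driven by common noise.

## Appendix A. Proofs of results from Section 2

### A.1. Proof of Lemma 2.4

The output of sector $i$ is at most $c_i\Lambda_i(c_iP_i)$, and by (2.1) it is at least $D_i(t,P_i)$. Hence $P_i$ is bounded away from zero, and $D_i(t,P_i)\le C$. Multiplying (2.1) by $\mathbf P$ gives
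$$0\le\sum_i\langle\pi_i,m_t^i\rangle\le\sum_iP_iD_i(t,P_i).$$
In an open economy, each term on the right is bounded above and tends to $-\infty$ as $P_i\to\infty$. So $\mathbf P$ is bounded.

In a closed economy, every sector has positive mass at almost every date. Masses are nonincreasing and the laws of $X_t^i$ are tight. Hence $m_t^i((0,R])\ge c$ on $[0,T']$ for some $R$.

As in GPST, choose $j$ maximizing $P_j/\overline P_j$. The viable plan gives $z_j\ge c|\mathbf P|-C$, and therefore
$$c\,W_j^*(c|\mathbf P|-C-R)\le C|\mathbf P|.$$
Since $W_j$ is finite, $W_j^*$ is superlinear, and $\mathbf P$ is bounded.

In both cases, the inequality $P_EE_i\le P_iF_i$ bounds emissions. ∎

### A.2. Proof of Lemma 2.5

We have $0\le v\le\int_0^TW^*(z)\,dt$. Solutions of the state equation that start from different points never meet, so $v$ is nonincreasing in $x$. Continuity follows from the continuity in probability of the flow and dominated convergence. The supermartingale property gives $v(\tau,X_\tau)=0$ for every optimal $\tau$, which is the first part of (2.2).

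Suppose that $\Gamma:=\{\tau>t,\ X_t>b(t)+\varepsilon\}$ has positive probability. On $\Gamma$, let $X'<X$ be the solution started from $X_t-\varepsilon$ at time $t$. The optimality of $\tau$ and the equality $v(t,X'_t)=0$ give
$$0\le\mathbb E\Big[\mathbb 1_\Gamma\int_t^\tau f(s,X_s)\,ds\Big]\le\mathbb E\Big[\mathbb 1_\Gamma\int_t^\tau f(s,X'_s)\,ds\Big]\le0 .$$
So $\pi(s,X_s)=\pi(s,X_s')$ a.e. on $\Gamma\times(t,\tau)$, which forces $\pi(s,X_s)=0$. Then $f(s,X_s)<0$ on this set, contradicting the first inequality. ∎

## Appendix B. Proofs of technical lemmas from Section 4

We use standard $L^p$ estimates, Harnack inequalities, and maximum and boundary point principles for uniformly parabolic equations; see Lieberman (1996).

### B.1. Proof of Lemma 4.2

For smooth $\varphi$, Itô's formula bounds the left-hand side of (4.1) by $\rho\,\|\mathcal A\varphi\|_{L^1}(t-s)$, where $\rho$ bounds the density of $X$ on $[s,t]$. Mollification gives the general case.

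Let $\mathbf Y(\mathbf P,P_E,\mathbf m)$ denote total net output. It is monotone in $\mathbf P$ by profit maximization, and locally Lipschitz in $(\mathbf P,P_E)$ by assumption. By homogeneity, $\mathbf y_i$ is $\Lambda_i(\widetilde\Pi_i-x)$ times a locally bounded vector that does not depend on $x$. So (4.1) gives
$$|\mathbf Y(\mathbf P,P_E,\mathbf m_t)-\mathbf Y(\mathbf P,P_E,\mathbf m_s)|\le C\big(t-s+n((s,t])\big).$$
Subtract (2.1) at the dates $s$ and $t$, and multiply by $\delta\mathbf P$. Since $\partial_PD_i\le-c$ locally, we get
$$c|\delta\mathbf P|^2\le C|\delta\mathbf P|\big(|\delta P_E|+t-s+n((s,t])\big)\quad\text{for a.e. }s<t .$$
This yields a càdlàg version of $\mathbf P$ satisfying (4.2). The bound for $\mathbf z$ follows at once. The bound for $\mathcal E$ follows from (4.1) and Assumption 4.1(c). ∎

### B.2. Proof of Lemma 4.3

(i) The process $v(s,X_s)+\int f$ is a supermartingale. The process $v(s,X_s)+\int f_+$ is a submartingale, directly from the definition of $v$. Hence
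$$-f_+\le(\partial_t+\mathcal A)v\le-f$$
in distributions, with equality on the right in $\{v>0\}$. Interior $L^p$ estimates give $v\in W^{2,1}_{p,\mathrm{loc}}$, so $v_x$ is locally Hölder. The derivatives of $v$ vanish a.e. on $\{v=0\}$, which gives the equation and the sign of $f$.

For the Lipschitz bound in time, let $\delta v:=v(\cdot+h,\cdot)-v$ and $g(t):=\sup_x|f(t+h,x)-f(t,x)|$. Kato's inequality gives $(\partial_t+\mathcal A)|\delta v|\ge-g$. So, for fixed $t'$, the function $|\delta v|-\int_t^{t'}g$ is a subsolution. Locally, $\int g\le Ch$ because $z$ has bounded variation, and $\|\delta v\|_{L^2}\le Ch$. The local maximum principle gives $|\delta v|\le Ch$.

(ii) On the rectangle, $(\partial_s+\mathcal A)$ applied to $s-t+\log^2(\xi/x)$ is bounded, by the linear growth of the coefficients. So for small $c$, the process
$$v(s,X_s)-c\,c_0\big(s-t+\log^2(X_s/x)\big)$$
is a submartingale until it leaves the rectangle or enters $\{v=0\}$. It starts from a positive value, so it ends at a positive value with positive probability. This can only happen on the boundary of the rectangle.

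(iii) We have
$$v(t,x)\le\int_0^TW^*(z(s))\,\mathbb P\Big(\inf_{u\le T}X_u^{0,x}<z(s)\Big)ds .$$
The right-hand side tends to zero as $x\to\infty$, because $\log X$ has bounded coefficients while $X\ge1$. Locally in time, $f\le-c$ for large $x$. So (ii), with $\eta=1$, gives $v(t,x)=0$ for large $x$. Before extinction, $b>0$ by (2.2), and lower semi-continuity makes this bound locally uniform.

(iv) Let $\mathcal D:=\sigma\partial_x$ and $\hat\beta:=\alpha/\sigma-\sigma'/2$, so that $\mathcal A=\frac12\mathcal D^2+\hat\beta\mathcal D$. Since $f$ is Lipschitz in $x$, we may differentiate the equation in $\{v>0\}$:
$$(\partial_t+\mathcal A+\mathcal D\hat\beta)\,w=\sigma f_x\le0 .$$
The Itô–Krylov formula and Fatou's lemma give
$$w(t,x)\ge c\,\mathbb E\Big[w(\theta,X_\theta)\mathbb 1_{\{\theta<\tau_*\}}+\int_t^{\theta\wedge\tau_*}\sigma|f_x|(s,X_s)\,ds\Big],$$
where $c$ depends on the rectangle. If $w(t,x)=0$, then $f_x=0$ along the path until $\tau_*$. This means that $\pi=0$ along the path, so $v(t,x)=0$. ∎

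### B.3. Proof of Lemma 4.4

Write $b=b(t)$. If $\ell(t)<0$, staying for a short time has positive value, which contradicts $v(t,b)=0$.

If $\ell(t)=0$, then $W^*(z(t)-b)>0$, so $p:=e^{-rt}\Lambda(z(t)-b)>0$. As $s\downarrow t$ and $x\to b$,
$$f(s,x)=-p\,(x-b)+o\big(|x-b|+\sqrt{s-t}\big),$$
and the remainder is dominated by $C(|x-b|+\sqrt{s-t})$. Consider the firm that starts at $(t,b)$, stays until $t+h$, and then stays until $t+2h$ only if $X_{t+h}<b$. The first period yields $o(h^{3/2})$. The second yields $p\,\sigma(b)h^{3/2}/\sqrt{2\pi}+o(h^{3/2})$. This again contradicts $v(t,b)=0$. ∎

### B.4. Proof of Lemma 4.6

(i) Use the coordinates of Section 4.2, centered at a point of the barrier. The function $e^{-Ct}\widetilde m$ is a bounded, nonnegative subsolution of the heat equation. It vanishes on a fixed proportion of every small backward parabolic cylinder centered on the barrier. By the weak Harnack inequality, it tends to zero at the barrier, locally uniformly.

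The barrier satisfies $|y|\le Ku^\gamma$ for some $\gamma\in(\frac12,1]$. Fix $\nu\in(1,2\gamma)$, and choose $\eta>0$ with $H_\nu\le-c$ on $[-\eta,\eta]$. Consider the solution $\psi:=y-\psi_\nu$ of the heat equation.

- For $-Ku^\gamma\le y\le\eta\sqrt u$ and small $u>0$, we have $\psi\ge cu^{\nu/2}-Ku^\gamma>0$.
- For small $y\ge\eta\sqrt u$, we have $|\psi_\nu|\le Cy^\nu\le y/2$.

So $\psi$ is positive on the closure of the continuation region near the origin, except at the origin itself. The maximum principle gives $m\le C\psi$ there. At $u=0$ this reads
$$m(t,x)\le C\,(b(t)-x),$$
with locally uniform constants. Then (4.6) gives $\mathbb P(t<\tau<t+h)\le Ch$.

(ii) In the variable $x-b(t)$, the density solves a uniformly parabolic equation with bounded coefficients and a continuous leading coefficient. It vanishes on a flat boundary, so it is $W^{2,1}_p$ up to this boundary for every $p$. Hence its extension by zero is in $W^{1,1}_{\mathrm{loc}}$, and $\partial_xm(t,b(t)-)$ is continuous in $t$. This derivative is negative by the boundary point lemma. Finally, (4.5) identifies $\mu$ with $-\frac12\sigma^2\,\partial_xm(t,b(t)-)\,\delta_{b(t)}(dx)\,dt$. ∎
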